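# Differential Evolution MCMC Mixes Without Added Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove convergence rates for differential evolution Markov chain Monte Carlo (DE-MC) with a finite population. The sampler moves each of $N$ walkers by a fixed multiple $\gamma$ of the difference of two others, plus an optional small jitter. Suppose that the target is strongly log-concave and log-smooth, with condition number $\kappa$ after an unknown linear change of variables. We show that $N=O(d)$ walkers and $\gamma\approx 1/(\kappa\sqrt d)$ give a relaxation time of $\mathrm{poly}(d,\kappa)$ updates per walker. This holds even with no jitter, when each state has finitely many successors.

For Gaussian targets in high dimension and the standard choice $\gamma=2.38/\sqrt{2d}$, we find a threshold in the population size. The spectral gap is zero for $N\le 2.99d$, while $N\ge 5d$ gives polynomial relaxation time. Polynomially many walkers match random-walk Metropolis with the true covariance. Our main step shows that DE-MC can simulate any perturbation calibrated to the empirical covariance of a cluster of its walkers, however inaccurate that covariance is.

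## 1 Introduction

The speed of a Metropolis sampler depends on how well its proposals fit the shape of the target. That shape is usually unknown, and learning it appears to require the samples we are trying to produce. Population methods address this by running many walkers and letting their positions determine the proposals.

**Background: Differential Evolution MCMC.** The sampler of ter Braak [24] underlies the widely used DREAM family [26]. Given walkers $X_1,\dots,X_N\in\mathbb R^d$, it picks distinct $i,j,k$ and proposes
$$X_i+\gamma(X_j-X_k)+\zeta,\qquad \zeta\sim\mathcal N(0,B),$$
as the new position of walker $i$. The *jitter* $\zeta$ is meant to be negligible.

If the walkers were fresh samples from $\mathcal N(m,\Sigma)$, the choice $\gamma=2.38/\sqrt{2d}$ would reproduce the optimally scaled proposal $\mathcal N(0,2.38^2\Sigma/d)$ of [21] without knowledge of $\Sigma$. This is the usual justification of the method, and populations as small as $2d$ are customary [24, 25]. The walkers are not fresh samples, however. To our knowledge, no convergence rate has been proved for a finite population, even on a Gaussian target. Does DE-MC converge at a rate that is independent of the covariance?

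**The Jitter Bottleneck.** The existing proof of ergodicity [24] relies on the jitter to reach all of space. But the jitter must be small in the narrowest direction of the target, so progress credited to it alone deteriorates with the condition number. Without jitter, the chain started at a point stays in a countable set forever. Its laws from two nearby starting points are then typically mutually singular, and the one-step overlap argument used to analyze geometric random walks is unavailable.

**Our Work: Rates Independent of the Covariance.** Call a density $p\propto e^{-V}$ *$\kappa$-conditioned* if $V\in C^2$ and $A\preceq\nabla^2V\preceq\kappa A$ for some positive definite $A$. The sampler does not know $A$. Every Gaussian has $\kappa=1$. Write $\mathrm{gap}_N$ for the spectral gap of one random update.

**Theorem 1.1 (Informal).** *For every $\kappa$-conditioned target and every small enough jitter, including none,*
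$$N\gtrsim d,\quad \gamma\lesssim\frac1{\kappa\sqrt d}\quad\Longrightarrow\quad \mathrm{gap}_N\ge\frac{\gamma^{C}}N,$$
*where $C$ is an absolute constant. For Gaussian targets, the standard $\gamma$, and large $d$, it suffices that $N\ge5d$.*

Theorem 3.1 is the precise version. One might expect $N\ge d+2$ to be enough. It is not.

**Theorem 1.2 (Informal).** *For Gaussian targets, the standard $\gamma$, any jitter, and large $d$, we have $\mathrm{gap}_N=0$ whenever $N\le2.99d$.*

The obstruction is a family of rare populations in which every proposal goes uphill. It rules out geometric ergodicity, though it does not imply that a typical run fails.

**Beyond Linear Populations.** The exponent $C$ given by our proof is large, and we do not compute it. With more walkers we obtain the exact order.

**Theorem 1.3 (Informal).** *For Gaussian targets, the standard $\gamma$, no jitter, and $N\ge d^{C}$, the quantity $N\cdot\mathrm{gap}_N$ is $1-o(1)$ times the gap of random-walk Metropolis with proposal $\mathcal N(0,2.38^2\Sigma/d)$. In particular, it is $\Theta(1/d)$.*

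We leave open whether this order holds for $N=O(d)$, and where exactly the threshold between $2.99d$ and $5d$ lies.

### 1.1 Techniques

**Empirically Rescaled Steps.** Empirically rescaled perturbations also appear in the private mean estimator of Brown, Gaboardi, Smith, Ullman, and Zakynthinou [4]. They form a covariance matrix from differences of pairs of data points and add noise of that shape, without releasing the matrix. Their privacy proof never compares this matrix with the true covariance. It needs only a *good* data set, one whose points have bounded Mahalanobis norm in the data set's own geometry.

DE-MC builds its proposals from the same pair differences, and part of our analysis is similarly self-normalized. We show that it can simulate any displacement of one walker that is polynomially bounded in the empirical Mahalanobis norm of a cluster of other walkers (Proposition 3.8). If the cluster is well spread, it can therefore simulate random-walk Metropolis. If the cluster lies in a thin slab, some member has bounded norm with respect to the rest, and that member can leave the slab by many slab widths.

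**Real Steps from a Fixed Step.** Commutators of moves give steps of size $\gamma^2,\gamma^3,\dots$. Their cost grows as they shrink, so they do not control functions that oscillate at arbitrarily high frequency. To each frequency we attach the first power of a small step size that detects it. Moving the *other* walkers tends to lower this index, so a nearly invariant function has little mass at high frequencies. This adapts Shalom's valuation argument for relative property (T) over $\mathbb Z[x]$ [23], which descends from the expanders of Margulis [18] and Gabber and Galil [9]. Our version uses an approximate valuation and needs no arithmetic assumption on $\gamma$.

**Traps and Equiangular Lines.** A widely scattered population with no downhill move must have nearly orthogonal walkers. A rank bound in the style of Welch [27] limits how many such walkers there can be, which supplies our cluster. Equiangular tight frames meet Welch's bound, and they supply the traps of Theorem 1.2.

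### 1.2 Additional Related Work

**Ensemble Samplers.** Goodman and Weare [11] introduced affine invariant samplers whose step lengths are continuously distributed. Chen [5] studies a variant of DE-MC with a Gaussian step length and computes its acceptance rate and one-step jump distance at stationarity. For gradient-based ensemble Langevin dynamics, ergodicity is proved in [10], geometric ergodicity by Tan and Chen [19], and affine invariant mean-field rates in [1]. These dynamics inject continuous noise at the scale of the ensemble, which DE-MC does not. Other recent work analyzes samplers that learn a preconditioner explicitly [13, 14].

**Spectral Gaps of Group Actions.** Without jitter, DE-MC resembles the product replacement algorithm, which Lubotzky and Pak [17] connected to property (T). Kassabov [15] sharpened Shalom's argument, and Ozawa [20] studied elementary matrices over rings without identity. Treating high and low frequencies separately is familiar from local spectral gap theorems [3], which assume algebraic matrix entries.

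### 1.3 Organization

Section 2 fixes notation. Section 3 proves the polynomial gap, Section 4 constructs the traps, and Section 5 treats large populations. Appendix A contains the comparison that handles jitter.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|z\|_\Sigma=|\Sigma^{-1/2}z|$. A population is $X=(X_1,\dots,X_N)$, and $X_{-i}$ omits walker $i$. Let $\mu=p^{\otimes N}$. Integrals are with respect to Lebesgue measure. The map $T^t_{ijk}$ adds $t(X_j-X_k)$ to $X_i$, and it preserves Lebesgue measure.

Fix $f\in L^2(\mu)$. For a measurable displacement $z=z(X_{-i})$, let $X'$ be $X$ with $z$ added to walker $i$, and define
$$\mathcal M_i(z)=\int\min\{\mu(X),\mu(X')\}\,\big(f(X')-f(X)\big)^2\,dX .$$
For fixed $X_{-i}$, the integral over $X_i$ is the same for $z$ and $-z$. A log-concave density on a segment is smallest at an endpoint. So if $z=z_1+\dots+z_n$ and each $z_a$ is a nonnegative multiple of $z$, Cauchy–Schwarz gives
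$$\mathcal M_i(z)\le n\sum_a\mathcal M_i(z_a).\tag{1}$$

DE-MC is reversible with respect to $\mu$. Its Dirichlet form and gap are
$$\mathcal E(f)=\tfrac12\,\mathbb E_{i,j,k,\zeta}\,\mathcal M_i\big(\gamma(X_j-X_k)+\zeta\big),\qquad \mathrm{gap}_N=\inf_f\frac{\mathcal E(f)}{\mathrm{Var}_\mu f}.$$

We use two known results.

**Lemma 2.1 (Efron–Stein [7]).** *There is an orthogonal decomposition $f=\sum_{S\subseteq[N]}f_S$ in $L^2(\mu)$, where $f_S$ depends only on the walkers in $S$ and has mean zero in each of them. If $\mathrm{Var}_I$ denotes variance over the walkers in $I$, then $\mathbb E\,\mathrm{Var}_If=\sum_{S\cap I\ne\emptyset}\|f_S\|^2$. In particular, $\mathrm{Var}f\le\sum_i\mathbb E\,\mathrm{Var}_if$.*

**Lemma 2.2 (Random-Walk Metropolis [2]).** *If $\mathbb I\preceq\nabla^2V\preceq\kappa\mathbb I$, the Metropolis chain for $p$ with increments $\mathcal N(0,\sigma^2\mathbb I)$ has spectral gap between $c\,\sigma^2e^{-2\kappa d\sigma^2}$ and $\kappa\sigma^2/2$, for an absolute constant $c>0$.*

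## 3 A Polynomial Spectral Gap

### 3.1 Main Algorithm

We analyze the random-scan form of the sampler.

> **Algorithm 1: One DE-MC update**
>
> **Require:** Population $X$, density $p$, step size $\gamma$, jitter covariance $B\succeq0$.
>
> 1. Draw distinct $i,j,k\in[N]$ uniformly, and draw $\zeta\sim\mathcal N(0,B)$.
> 2. Set $Y\gets X_i+\gamma(X_j-X_k)+\zeta$.
> 3. With probability $\min\{1,p(Y)/p(X_i)\}$, set $X_i\gets Y$.

**Theorem 3.1 (Spectral Gap of DE-MC).** *There is an absolute constant $C$ with the following property. Let $A\preceq\nabla^2V\preceq\kappa A$ with $A\succ0$, and let $\kappa\,\mathrm{tr}(AB)\le1$. Suppose that $0<\kappa\gamma<2$ and*
$$\vartheta:=1.01\,(d+1)\Big(\frac{\kappa\gamma}{2-\kappa\gamma}\Big)^2\le0.99,\qquad N\ge N_0:=\Big\lceil\frac{d+1}{1-\vartheta}\Big\rceil+d+5 .$$
*Then $\mathrm{gap}_N\ge\gamma^C/N$.*

The step size $\gamma=1/(2\kappa\sqrt d)$ qualifies in every dimension. For $\kappa=1$ and the standard $\gamma$, we have $\vartheta\to0.715\ldots$ and $N_0/d\to4.51\ldots$ as $d\to\infty$.

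**Corollary 3.2 (Mixing).** *Under these hypotheses, if the initial law has density at most $M\mu$, the lazy chain is within $\varepsilon$ of $\mu$ in total variation after $O(N\gamma^{-C}\log(M/\varepsilon))$ updates.*

This is the usual $L^2$ consequence of a gap. For example, draw the walkers independently from $\mathcal N(x^*,s^2\mathbb I)$, where $x^*$ is the mode and $s^2\kappa A\preceq\mathbb I$. Then $M\le\det(s^2A)^{-N/2}$, so the conditioning of $A$ enters only logarithmically.

### 3.2 Convergence Analysis

The analysis has four parts. We restrict attention to good populations, construct short steps, pass from these to empirically rescaled steps, and use the latter to escape flat populations.

A linear change of variables makes $A=\mathbb I$. Until the final proof, take $B=0$ and $N=N_0$, and fix $f$ with mean zero and $\int f^2\mu=1$. The hypothesis on $\vartheta$ implies $\gamma\le\kappa\gamma<0.83$, $d\le4/\gamma^2$, and $N=O(d)$.

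Let $q$ be a large integer, eventually an absolute constant, and set
$$\eta=\gamma^q,\qquad\Lambda=5\log(1/\eta),\qquad r^2=\frac{1200\Lambda}{\kappa\gamma^2}.$$
The symbol $\mathrm{poly}$ denotes a factor of at most $(q/\gamma)^{O(1)}$, **with an exponent that does not depend on $q$**. Thus $d,N,\kappa,\Lambda\le\mathrm{poly}$. Constants in $O(\cdot)$ are absolute, and $C_q$ depends only on $q$.

#### 3.2.1 Implications of Goodness

Call $X$ *good*, written $X\in\mathcal G$, if no proposal lowers $V$ by more than $\Lambda$. Apply smoothness of $V$ to the two proposals $\pm\gamma(X_j-X_k)$. For $X\in\mathcal G$ and distinct $i,j,k$, this gives
$$|\langle\nabla V(X_i),X_j-X_k\rangle|\le\frac{\kappa\gamma}2|X_j-X_k|^2+\frac\Lambda\gamma.\tag{2}$$
If also $|X_j-X_k|\le3r$, the right side is $O(\Lambda/\gamma)$, and
$$|\log\mu(T^t_{ijk}X)-\log\mu(X)|=O(|t|\Lambda/\gamma)\qquad\text{for }|t|\le\gamma.\tag{3}$$

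Let $\omega=\int_{\mathcal G^c}f^2\mu$. In any $\mathcal M_i(z)$, the pairs $X,X'$ that both lie outside $\mathcal G$ contribute at most $4\omega$.

**Lemma 3.3.** $\omega\le4N^3\mathcal E(f)+2N^3\eta^5$.

*Proof.* If $X\notin\mathcal G$, some $T=T^\gamma_{ijk}$ has $\mu(TX)>e^\Lambda\mu(X)$. At such a point,
$$f^2\mu\le2\min\{\mu,\mu\circ T\}(f\circ T-f)^2+2e^{-\Lambda}(f^2\mu)\circ T.$$
Integrate, and sum over triples. ∎

**Lemma 3.4 (Good Populations Have a Core).** *Every $X\in\mathcal G$ has $d+5$ walkers whose pairwise distances are at most $r$.*

*Proof.* Put $\beta=\kappa\gamma/2<1/2$, $\lambda=\Lambda/\gamma$, and $H_{ij}=\langle\nabla V(X_i),X_j\rangle$. For large $R$, consider the nonempty compact convex set
$$F=\{b\in[0,R]^N:\ |H_{ij}-H_{ik}|\le b_j+b_k\text{ for all distinct }i,j,k\}.$$
For $b\in F$, define $c_i=\max_{j\ne i}(H_{ij}-b_j)$ and $D_i=H_{ii}-c_i$. Then $|H_{ij}-c_i|\le b_j$ for $j\ne i$. By strong convexity, for $j\ne k$,
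$$|X_j-X_k|^2\le H_{jj}-H_{jk}+H_{kk}-H_{kj}\le(D_j+b_j)+(D_k+b_k).\tag{4}$$

Set $b'_j=\beta(D_j+b_j)_++\lambda/2$. By (2) and (4), $b'$ satisfies the pairwise inequalities defining $F$. Also $b'_j\le2\beta R+2\beta\max_{i,k}|H_{ik}|+\lambda/2\le R$ for large $R$. Thus $b\mapsto b'$ maps $F$ continuously into itself. Take a fixed point $b$, which exists by Brouwer's theorem.

By (4), walkers with $b_j\le300\lambda$ have pairwise squared distances at most $600\lambda/\beta=r^2$. Let $n$ be the number of remaining walkers. Each of them satisfies
$$\beta D_j=(1-\beta)b_j-\lambda/2\ge(1-\beta)(1-1/300)\,b_j.$$
On these indices, the matrix $K_{ij}=(H_{ij}-c_i)/D_j$ has unit diagonal and rank at most $d+1$. Its squared off-diagonal entries are at most $\vartheta/(d+1)$. Therefore
$$n^2=(\mathrm{tr}\,K)^2\le(d+1)\|K\|_F^2\le(d+1)n+\vartheta n^2,$$
so $n\le(d+1)/(1-\vartheta)\le N-d-5$. ∎

#### 3.2.2 Short Steps from Commutators

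**Lemma 3.5.** *Let $i,j,k,l$ be distinct, and let $t=\pm\gamma^n$ with $1\le n\le3q$. Let $\Omega$ be the set of good populations in which $\{X_j,X_k,X_l\}$ has diameter at most $3r$. Then*
$$\int_\Omega(f\circ T^t_{ijk}-f)^2\mu\le\gamma^{-C_q}\mathcal E(f).$$

*Proof.* Applying $T^\gamma_{ljk}$, $T^s_{ilk}$, $T^{-\gamma}_{ljk}$, $T^{-s}_{ilk}$ in this order yields $T^{\gamma s}_{ijk}$. By induction, $T^t_{ijk}$ is a composition of at most $4^n$ moves $T^{\pm\gamma}_{abc}$, with $a,b,c$ distinct, $a\in\{i,j,k,l\}$, and $b,c\in\{j,k,l\}$. Call these triples admissible.

We bound the density along this path. For $K\ge1$, call a population *$K$-tame* if $\{X_j,X_k,X_l\}$ has diameter at most $Kr$ and
$$|\langle\nabla V(X_a),X_b-X_c\rangle|\le K\Lambda/\gamma$$
for all admissible triples. By (2), every population in $\Omega$ is $O(1)$-tame.

In a $K$-tame population, we can also bound this inner product when $a\in\{b,c\}$. Comparing with the gradient at the third walker of $\{j,k,l\}$ gives the bound $K\Lambda/\gamma+\kappa K^2r^2=O(K^2\Lambda/\gamma^2)$.

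Now make one admissible move, and consider the inner product for an admissible $(a,b,c)$. If walker $a$ moved, it changes by at most $\kappa\gamma K^2r^2$. If $b$ or $c$ moved, it changes by $\gamma$ times one of the inner products just bounded. Both changes are $O(K^2\Lambda/\gamma)$, so the new population is $O(K^2)$-tame. The move changes $\log\mu$ by $O(K^2\Lambda)$.

Hence every population on the path from $X\in\Omega$ has density at least $e^{-C_q\Lambda}\mu(X)$. Apply Cauchy–Schwarz along the path and change variables. Each of the at most $4^{3q}$ resulting integrals is at most $e^{C_q\Lambda}\cdot2N^3\mathcal E(f)$. Since $e^\Lambda=\gamma^{-5q}$, the claim follows after enlarging $C_q$. ∎

With the constant of Lemma 3.5, define
$$Z=\gamma^{-C_q}\mathcal E(f)+\omega,\qquad\Delta=\eta^{-4}Z+\eta .$$
Lemma 3.3 shows that, for another constant $C_q'$,
$$\Delta\le\gamma^{-C'_q}\mathcal E(f)+\mathrm{poly}\cdot\eta.\tag{5}$$
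Our aim is to prove that $\mathrm{poly}\cdot\Delta\ge1$.

#### 3.2.3 Empirically Rescaled Steps

Write $\|x\|_{\mathbb T}$ for the distance from $x$ to the nearest integer. The point of the next lemma is that the coefficient of $\delta$ is constant, although the shears are tiny.

**Lemma 3.6 (High Frequencies).** *Let $0<\eta\le1/12$, and let $\nu$ be a finite measure on $\mathbb R^2$. Suppose that $|\nu(\sigma^{-1}E)-\nu(E)|\le\delta$ for all Borel sets $E$ and all shears $\sigma(x,y)=(x+sy,y)$ or $(x,y+sx)$ with $s\in\{\eta,2\eta,4\eta,\eta^2\}$. Then $H=\{\max(|x|,|y|)>\eta/2\}$ satisfies*
$$\nu(H)\le8\delta+\frac{12}{\eta^2}\int\big(\|x\|_{\mathbb T}^2+\|\eta x\|_{\mathbb T}^2+\|y\|_{\mathbb T}^2+\|\eta y\|_{\mathbb T}^2\big)\,d\nu .$$

*Proof.* Put $\epsilon=\eta/2$. Let $v(x)$ be the least $n\ge0$ with $\|\eta^nx\|_{\mathbb T}>\epsilon$, or $\infty$ if there is none. Then $v(x)<\infty$ exactly when $|x|>\epsilon$. To see this, consider the first $n$ with $\eta^n|x|\le1/2$.

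Fix $y$ with $2\le v(y)=n<\infty$. We find three values of $s$ such that, for each $x$, at most one of them has $v(x+sy)\ge n$. If two values $s,s'$ both did, then
$$\|\eta^a(s-s')y\|_{\mathbb T}\le2\epsilon\qquad\text{for }0\le a<n.\tag{6}$$

- If $\|\eta^ny\|_{\mathbb T}>3\epsilon$, use $\{0,\eta,\eta^2\}$. The difference $\eta$ violates (6) at $a=n-1$. The differences $\eta^2$ and $\eta^2-\eta$ violate it at $a=n-2$, because $\|\eta^{n-1}y\|_{\mathbb T}\le\epsilon$.
- If $\epsilon<\|\eta^ny\|_{\mathbb T}\le3\epsilon$, use $\{0,2\eta,4\eta\}$. The differences $2\eta$ and $4\eta$ violate (6) at $a=n-1$, because $12\epsilon\le1/2$.

Let $E=\{2\le v(y)<\infty,\ v(x)\ge v(y)\}$, and split it into two pieces according to the case of $y$. The preimages of each piece under its three shears give six disjoint subsets of $H$. Hence $3\nu(E)\le\nu(H)+4\delta$. The same holds for the set $E'$ obtained by exchanging $x$ and $y$.

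The set $H$ is covered by $E$, $E'$, and $\{\min(v(x),v(y))\le1\}$. It follows that
$$\nu(H)\le8\delta+3\,\nu\{\min(v(x),v(y))\le1\}.$$
Markov's inequality bounds the last term. ∎

**Lemma 3.7 (Real Steps).** *Let $i,j,k,l,m$ be distinct, and let $D$ be the diameter of $\{X_j,X_k,X_l,X_m\}$. Let $t=t(X_{-i})\in[-1,1]$ be measurable, with $t=0$ whenever $D>2r$. Then*
$$\mathcal M_i\big(t(X_j-X_k)\big)\le\mathrm{poly}\cdot\Delta.$$

*Proof.* In this proof, $\|\cdot\|$ is the Lebesgue $L^2$ norm. Let $\chi$ be $3-D/r$ clipped to $[0,1]$, and put
$$\rho=\chi\sqrt\mu,\qquad h=\rho f\mathbf 1_{\mathcal G}.$$
Then $\|h\|\le1$, and $h$ vanishes outside $\Omega=\mathcal G\cap\{D\le3r\}$.

*Step 1: $h$ is nearly invariant.* Let $T$ be one of $T^s_{ijk},T^s_{ilk},T^s_{jlk},T^s_{ljk}$, with $|s|\in\{\eta,\eta^2,\eta^3\}$. On $\Omega$ we have $|\chi\circ T-\chi|\le3|s|$. For large $q$, (3) then gives $\mu\circ T\le2\mu$ and $|\rho\circ T-\rho|\le\mathrm{poly}\cdot|s|\sqrt\mu$ there. Also on $\Omega$,
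$$h\circ T-h=(\rho\circ T)(f\circ T-f)-(\rho f\mathbf 1_{\mathcal G^c})\circ T+(\rho\circ T-\rho)f.$$
Lemma 3.5 controls the first term, with $m$ as the fourth walker when $j$ or $l$ moves. The second term has squared norm at most $\omega$. Replacing $T$ by $T^{-1}$ handles the integral over $T^{-1}\Omega$, and $h\circ T-h$ vanishes elsewhere. Thus
$$\|h\circ T-h\|^2\le\mathrm{poly}\cdot(Z+s^2).\tag{7}$$

*Step 2: $h$ has little high-frequency mass.* Put $\varphi(x)=\exp(2\pi\sqrt{-1}\,x)$. Let $\hat h(\xi,X_{-i})$ be the Fourier transform of $h$ in $X_i$, with kernel $\varphi(-\langle\xi,X_i\rangle)$. Let $\nu$ be the image of the measure $|\hat h|^2\,d\xi\,dX_{-i}$ under
$$x=\eta^2\langle\xi,X_j-X_k\rangle,\qquad y=\eta^2\langle\xi,X_l-X_k\rangle .$$

Composing $h$ with $T^s_{ijk}$ multiplies $\hat h$ by $\varphi(sx/\eta^2)$, and likewise for $T^s_{ilk}$ and $y$. We have $|\varphi(x)-1|\ge4\|x\|_{\mathbb T}$. So Plancherel's theorem and (7), with $s=\eta^2,\eta^3$, bound the integral in Lemma 3.6 by $\mathrm{poly}\cdot(Z+\eta^4)$.

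The maps $T^s_{jlk}$ and $T^s_{ljk}$ do not involve $X_i$. They commute with the Fourier transform and act on $(x,y)$ as the two shears. For such a map $T$ and its shear $\sigma$,
$$|\nu(\sigma^{-1}E)-\nu(E)|\le2\|h\|\,\|h\circ T-h\|.$$
Using (7), and the triangle inequality for $s=2\eta,4\eta$, we may take $\delta=\mathrm{poly}\cdot\sqrt{Z+\eta^2}\le\mathrm{poly}\cdot(\eta+Z/\eta)$. Lemma 3.6 now gives $\nu(H)\le\mathrm{poly}\cdot\Delta$.

*Step 3: small $t$.* Suppose that $|t|\le\eta^2$. Since $t$ does not depend on $X_i$, the move still acts as a Fourier multiplier, and
$$\|h\circ T^t_{ijk}-h\|^2\le4\nu(H)+(\pi\eta)^2\le\mathrm{poly}\cdot\Delta.$$
Let primes denote values at $T^t_{ijk}X$. Where $t\ne0$, we have $\chi=\chi'=1$ and
$$\min\{\mu,\mu'\}(f'-f)^2\le2(h'-h)^2+\mathrm{poly}\cdot\eta^4f^2\mu+2f^2\mu\mathbf 1_{\mathcal G^c}+2(f^2\mu\mathbf 1_{\mathcal G^c})'.$$
This follows from (3) if both endpoints are good, and from $(f'-f)^2\le2f^2+2f'^2$ otherwise. Integrating proves the lemma for these $t$.

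*Step 4: general $t$.* Write $t=t_1+t_2$ with both terms of the same sign, $t_1\in\eta^2\mathbb Z$, and $|t_2|\le\eta^2$. Applying Lemma 3.5 from whichever endpoint is good gives
$$\mathcal M_i\big(\eta^2(X_j-X_k)\mathbf 1_{D\le2r}\big)\le4Z.$$
By (1), $\mathcal M_i(t_1(X_j-X_k))\le4\eta^{-4}Z\le4\Delta$. Step 3 covers $t_2$, and (1) with two terms combines the bounds. ∎

For $c\in J\subseteq[N]$, define the unnormalized empirical covariance
$$\Sigma_{J,c}=\sum_{j\in J}(X_j-X_c)(X_j-X_c)^T.$$
Call $(J,c)$ a *cluster* if $|J|\ge4$, every walker in $J$ is within $r$ of $X_c$, and $\Sigma_{J,c}$ is invertible.

**Proposition 3.8 (Empirically Rescaled Steps).** *Let $L\ge1$ and let $z=z(X_{-i})$ be measurable. Suppose that, whenever $z\ne0$, some cluster $(J,c)$ with $i\notin J$ has $\|z\|_{\Sigma_{J,c}}\le L$. Then $\mathcal M_i(z)\le\mathrm{poly}\cdot L^2\Delta$.*

*Proof.* Take the first such cluster in a fixed order. The minimum-norm solution of $z=\sum_{j\in J}a_j(X_j-X_c)$ has $|a|\le L$. Put $n=\lceil LN\Lambda/\gamma\rceil$. By (1), $\mathcal M_i(z)\le n^2\mathcal M_i(z/n)$.

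Carry out the displacement $z/n$ one term at a time. Any two positions of walker $i$ on this path differ by $\sum_j\alpha_j(X_j-X_c)$ with $\sum_j|\alpha_j|\le\gamma/\Lambda$. If either endpoint is good, (2) and smoothness show that $\log\mu$ varies by $O(1)$ along the path. Hence
$$\mathcal M_i(z/n)\le4\omega+O(N)\sum_j\mathcal M_i\big(a_j(X_j-X_c)/n\big).$$
Split each term according to the index $c$ and the indices of two further members of $J$. Lemma 3.7 applies to each of the resulting pieces, and there are at most $N^4$ of them. ∎

#### 3.2.4 Flat Populations Are Easy to Leave

Set $L=16N^4$ and $w_0=1/(L\sqrt\kappa)$. Call $X_{-i}$ *spread* if it contains a cluster with $\Sigma_{J,c}\succeq w_0^2\mathbb I$, and *flat* otherwise.

**Lemma 3.9.** $\displaystyle\sum_i\int_{X_{-i}\ \mathrm{flat}}f^2\mu\le\frac12+\mathrm{poly}\cdot\Delta$.

*Proof.* For distinct $i,c,l$, let $J=\{j\ne i,l:|X_j-X_c|\le r\}$. Let $w^2$ be the least eigenvalue of $\Sigma_{J,c}$, and let $u$ be a measurably chosen unit eigenvector for it. None of these depends on $X_l$. Let $E_{icl}$ be the event that $(J,c)$ is a cluster, $w<w_0$, and
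$$|\langle u,X_l-X_c\rangle|\le\sqrt N\,w.\tag{8}$$

We claim that almost every good $X$ with $X_{-i}$ flat lies in some $E_{icl}$. Choose $c\ne i$ in the core of Lemma 3.4. At least $d+3$ of the vectors $X_j-X_c$ with $j\ne i,c$ have length at most $r$. Take a linear dependence among these short vectors, and let $l$ carry a coefficient of largest absolute value. Then
$$X_l-X_c=\sum_{j\in J}a_j(X_j-X_c)\qquad\text{with all }|a_j|\le1.$$
For points in general position, $(J,c)$ is a cluster and $\|X_l-X_c\|_{\Sigma_{J,c}}\le\sqrt N$, which gives (8). Flatness gives $w<w_0$, proving the claim.

Fix $i,c,l$, and fix $X_{-l}$ for which $(J,c)$ is a cluster with $w<w_0$. View $f$ as a function of $x=X_l$, and put $z_s=sLwu$ for $s\in[-1,1]$. For at least half of these $s$ we have $\langle\nabla V(x),z_s\rangle\le0$. Since $\kappa|z_s|^2\le1$, they satisfy $p(x+z_s)\ge p(x)/2$. Therefore
$$(f^2p)(x)\le4\int_{-1}^1\min\{p(x),p(x+z_s)\}\big(f(x+z_s)-f(x)\big)^2ds+4\int_{-1}^1(f^2p)(x+z_s)\,ds.$$

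Integrate over $x$ in the slab (8), and then over $X_{-l}$ against its density. Since $\|z_s\|_{\Sigma_{J,c}}\le L$, Proposition 3.8 bounds the first term by $\mathrm{poly}\cdot\Delta$. A given point has the form $x+z_s$ with $x$ in the slab only for $s$ in an interval of length $2\sqrt N/L$. So the second term is at most $8\sqrt N/L$.

Sum over the at most $N^3$ triples, and add $N\omega$ for the populations that are not good. ∎

We can now assemble the main result.

*Proof of Theorem 3.1.* Let $z\sim\mathcal N(0,\mathbb I/(\kappa d))$. Apply Lemma 2.2 with $X_{-i}$ fixed, and then Proposition 3.8 with norm bound $1+|z|/w_0$. This gives
$$\mathbb E\big[\mathbf 1_{X_{-i}\ \mathrm{spread}}\,\mathrm{Var}_if\big]\le O(\kappa d)\,\mathbb E_z\,\mathcal M_i\big(z\mathbf 1_{X_{-i}\ \mathrm{spread}}\big)\le\mathrm{poly}\cdot\Delta.$$
For flat $X_{-i}$, bound the conditional variance by the conditional second moment and use Lemma 3.9. By Lemma 2.1 and (5),
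$$1\le\frac12+(q/\gamma)^{C_0}\big(\gamma^{-C_q'}\mathcal E(f)+\gamma^q\big),$$
where $C_0$ does not depend on $q$. As $\gamma<0.83$, a large absolute constant $q$ makes $(q/\gamma)^{C_0}\gamma^q\le1/4$. Hence $\mathrm{gap}_{N_0}\ge\gamma^C$ when $B=0$. By Lemma A.1, jitter costs only a constant factor, which we absorb into $C$.

Finally, let $N\ge N_0$, and let $I\subseteq[N]$ be a uniformly random set of size $N_0$. A uniform triple from $I$ is a uniform triple from $[N]$. Conditioning on the walkers outside $I$ therefore gives $\mathcal E(f)\ge\mathrm{gap}_{N_0}\,\mathbb E_I\,\mathbb E\,\mathrm{Var}_If$. Since $\Pr[I\cap S\ne\emptyset]\ge|S|/N$,
$$N\mathcal E(f)\ge\gamma^C\sum_S|S|\,\|f_S\|^2\ge\gamma^C\,\mathrm{Var}f.\tag{9}$$
This proves the theorem. ∎

## 4 Traps for Small Populations

**Theorem 4.1 (Zero Gap).** *Let $p$ be a nondegenerate Gaussian on $\mathbb R^d$, let $B\succeq0$ be arbitrary, and let $N\ge3$. Then $\mathrm{gap}_N=0$ in each of the following cases:*

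1. *$\gamma=2.38/\sqrt{2d}$, $N\le2.99d$, and $d$ is sufficiently large;*
2. *$d\ge4$ is a power of $4$, $\gamma>2/(\sqrt d-1)$, and $N\le d^{3/2}$.*

By the second case, the largest step size that Theorem 3.1 permits for Gaussians, about $1.98/\sqrt d$, is nearly the best possible for populations of linear size.

*Proof.* After an affine map, $p=\mathcal N(0,\mathbb I)$. Suppose that $x_1,\dots,x_N$ satisfy $|x_i|^2=s$ and $|\langle x_i,x_j\rangle|\le1$ for $i\ne j$, and that $\gamma(s-1)>2$. For distinct $i,j,k$,
$$|x_i+\gamma(x_j-x_k)|^2-|x_i|^2\ge-4\gamma+\gamma^2(2s-2)>0.$$
The left side stays bounded away from zero on a small ball $U$ around this population.

Now dilate $U$ by a factor $R\to\infty$. The increases grow like $R^2$, while the jitter affects them by $O(R|\zeta|+|\zeta|^2)$. So the acceptance probability tends to zero uniformly on $RU$. The indicator of $RU$ then has $\mathcal E/\mathrm{Var}\to0$. It remains to construct the vectors.

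For case 1, we use Steiner equiangular tight frames [8]. Let $s\equiv7\pmod{12}$ be prime. There is a Steiner triple system on $2s+1$ points and a Paley Hadamard matrix of order $s+1$ [16]. The system has $d_s=s(2s+1)/3$ triples, which we use as coordinates. Each point lies in $s$ triples, and any two points share exactly one.

Deleting a column of the Hadamard matrix leaves $s+1$ vectors in $\{\pm1\}^s$ with pairwise inner products $\pm1$. For each point, place these vectors on the coordinates of its triples. We obtain $(2s+1)(s+1)>3d_s$ vectors with the required norms and inner products. Take the largest $s$ with $d_s\le d$, and pad with zeros. The prime number theorem for arithmetic progressions gives $d_s=(1-o(1))d$. So there are more than $2.99d$ vectors for large $d$, and $\gamma(s-1)\to2.38\sqrt3/2>2.06$.

For case 2, let $s=\sqrt d$ and use the points of the plane $\mathbb F_s^2$ as coordinates. On each of its $s(s+1)$ lines, place the $s$ rows of a Sylvester Hadamard matrix. Distinct lines share at most one point, so this gives $s^2(s+1)$ suitable vectors. ∎

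In these examples the rejection probability has essential supremum one, which rules out geometric ergodicity [22].

**Remark 4.2.** Theorem 3.1 does not extend to all log-concave targets. Take the uniform distribution on $[-1,1]^d$, with $B=0$, any $\gamma>0$, and $N\le(8/7)^{d/3}$. By a union bound over random vertices, there are $N$ vertices such that every ordered triple of them shows the signs $(+,+,-)$ in some coordinate. Near this population every proposal leaves the cube, so the gap is zero.

## 5 Large Populations

Define the *oracle chain* to be the Metropolis chain for $p$ with increments $\gamma(Y-Y')+\zeta$, where $Y,Y'\sim p$ are fresh independent samples. Let $g\le2$ be its spectral gap.

**Theorem 5.1 (Matching the Oracle).** *There is an absolute constant $C'$ such that, under the hypotheses of Theorem 3.1 and for $N\ge\gamma^{-C'}$,*
$$g-O(N^{-1/3})\le N\cdot\mathrm{gap}_N\le g.$$

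For a Gaussian target, the standard $\gamma$, and $B=0$, Lemma 2.2 gives $g=\Theta(1/d)$. Theorem 1.3 follows.

*Proof.* Functions of $X_1$ alone give the upper bound.

For the lower bound, we work in $L^2(\mu)$. Let $E_i$ integrate out walker $i$, and put $Q_i=\mathbb I-E_i$. Let $\mathcal L_{ijk}$ be the identity minus the Metropolis kernel that proposes $X_i\pm\gamma(X_j-X_k)+\zeta$ with a random sign. It is self-adjoint, satisfies $0\preceq\mathcal L_{ijk}\preceq2Q_i$, and commutes with $E_l$ for $l\ne j,k$. With $\mathcal L=\sum_i\mathbb E_{j,k}\mathcal L_{ijk}$, we have $\langle\mathcal Lf,f\rangle=N\mathcal E(f)$.

Call $|S|$ the degree of $f_S$, and set $m=\lceil N^{1/3}\rceil$.

*Low degrees.* Suppose that $f$ has mean zero and degree at most $m$. For the function $f'=E_jE_kf$, walkers $j$ and $k$ act as fresh samples, so $\langle\mathcal L_{ijk}f',f'\rangle\ge g\|Q_if'\|^2$. By the triangle inequality,
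$$\sqrt g\,\|Q_if\|\le\langle\mathcal L_{ijk}f,f\rangle^{1/2}+2\sqrt2\,\|Q_i(f-f')\|.$$
Lemma 2.1 gives $\mathbb E_{j,k}\|Q_i(f-f')\|^2\le(2m/N)\|Q_if\|^2$. Minkowski's inequality then yields
$$\langle\mathcal Lf,f\rangle^{1/2}\ge\big(\sqrt g-4\sqrt{m/N}\big)\Big(\sum_i\|Q_if\|^2\Big)^{1/2}.$$
Hence $\langle\mathcal Lf,f\rangle\ge(g-12\sqrt{m/N})\|f\|^2$.

*High degrees.* If all degrees of $f$ are at least $m/2$, then (9) gives $\langle\mathcal Lf,f\rangle\ge\frac12\gamma^Cm\|f\|^2\ge g\|f\|^2$, provided $C'$ is large enough.

*Combining the two.* We use IMS localization [6]. Let $f$ have mean zero and norm one, and let $f_a$ be its part of degree $a$. Let $\alpha_a$ equal $0$ for $a\le m/2$ and $\pi/2$ for $a\ge m$, and interpolate linearly. Put $f^{\rm lo}=\sum_a\cos(\alpha_a)f_a$ and $f^{\rm hi}=\sum_a\sin(\alpha_a)f_a$. Their squared norms sum to one, and
$$\langle\mathcal Lf,f\rangle=\langle\mathcal Lf^{\rm lo},f^{\rm lo}\rangle+\langle\mathcal Lf^{\rm hi},f^{\rm hi}\rangle+\sum_{a,b}\big(1-\cos(\alpha_a-\alpha_b)\big)\langle\mathcal Lf_a,f_b\rangle.$$
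By the commutation property, $\mathcal L$ changes degrees by at most two. So a nonzero term of the last sum has $|a-b|\le2$ and $a,b\le m+2$. Its coefficient is $O(m^{-2})$, and $|\langle\mathcal Lf_a,f_b\rangle|\le2(m+2)\|f_a\|\|f_b\|$. The sum is therefore $O(1/m)$, and the two cases above complete the proof. ∎

## A Additional Proofs

The following is a path comparison in the sense of [12].

**Lemma A.1 (Jitter).** *Let $\mathcal E_B$ be the Dirichlet form with jitter covariance $B$. If $\nabla^2V\preceq\kappa\mathbb I$ and $\kappa\,\mathrm{tr}B\le1$, then $\mathcal E_0(f)\le O(1)\cdot\mathcal E_B(f)$.*

*Proof.* Let $\zeta_1,\zeta_2,\zeta_3\sim\mathcal N(0,B)$ be jointly Gaussian with cross-covariances $-B/2$, so that they sum to zero. Write $x=X_i$ and $z=\gamma(X_j-X_k)$. The path
$$x\ \to\ x+z+\zeta_1\ \to\ x-\zeta_3\ \to\ x+z$$
has increments $z+\zeta_1$, $-z+\zeta_2$, and $z+\zeta_3$.

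The centered Gaussians $\langle\nabla V(x+z),\zeta_1\rangle$ and $\langle\nabla V(x),-\zeta_3\rangle$ have correlation at least $-1/2$, unless one of them vanishes identically. In either case, both are nonpositive with probability at least $1/6$. By Markov's inequality, $\kappa\max\{|\zeta_1|^2,|\zeta_3|^2\}>24$ has probability at most $1/12$.

So for each fixed $X$, with probability at least $1/12$, all four points have density at least $e^{-12}\min\{p(x),p(x+z)\}$. Cauchy–Schwarz and translation invariance give
$$\mathcal M_i(z)\le36e^{12}\,\mathbb E_\zeta\big[2\mathcal M_i(z+\zeta)+\mathcal M_i(-z+\zeta)\big].$$
Averaging over $i,j,k$ proves the lemma. ∎
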